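# Composing Near-Optimal Tests for Every Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

A small test that is tuned on a few policies can badly misjudge a policy produced later. We determine how many test cases are needed to score *every* policy accurately, including policies built with knowledge of the test. The answer is governed by how much an episode reveals about which test case is being run. We introduce GRIT, an algorithm that composes tests in which a default policy may finish an episode. Suppose that episodes have $H$ steps and action set $\mathcal A$, and that some $m$-case test has error $\varepsilon$ on all policies. Then GRIT finds a test with error $\varepsilon+\delta$ and $\tilde O(mH\log|\mathcal A|/\delta^3)$ cases, in time polynomial in $m$, $1/\delta$, the pool and the game tree. The factor $H\log|\mathcal A|$ is optimal unless P = NP. We also give a formula for how far a randomly drawn test can be overfit.

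## 1 Introduction

Before a reinforcement learning (RL) policy is deployed, it is usually compared with other candidates on a pool of opponents or environment settings. Running the whole pool is expensive, so practitioners use a small test and keep it fixed to make scores comparable. Morrill et al. [2023] formalized the choice of this test. Their algorithm, RPOSST, searches all $m$-tuples of test cases for the weighted tuple that best reproduces the scores of a set of tuning policies.

Two difficulties remain. The search is exponential in $m$. Moreover, its guarantee reaches a future policy only if that policy is a mixture of tuning policies. Later policies are often unlike earlier ones, and they may have been optimized on the test itself. Sparse approximation theorems [Althöfer, 1994, Lipton and Young, 1994] do cover every policy, with a test size logarithmic in the number of deterministic policies. That size is generally exponential in the horizon and can be far from the smallest possible.

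We show that one phenomenon, *recognition*, determines the smallest size. As an episode unfolds, a policy gathers information about the test case it faces. Once it has gathered somewhat more than $\ln m$ nats, it can tell that it is in a known $m$-case test, and it can change its behavior with almost no effect on its true score. The rest of the episode is then useless to the tester, who may as well let a default policy finish it. Conversely, behavior before recognition can be measured accurately for all policies at once. Together these facts replace the combinatorial constraint on test size by a convex one.

Our contributions are the following.

1. We characterize the optimal test error for every finite episodic environment, payoff, pool and target distribution. An algorithm, *greedy recognition-informed testing* (GRIT), attains it without tuning policies or enumeration of tuples (Theorem 4.2).
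2. We prove that GRIT's overhead in test size is optimal, up to a factor depending only on the additive tolerance, unless P = NP (Theorem 4.3).
3. We determine how far the score of a random test can be raised or lowered by a policy that knows the test (Theorem 4.5).

None of the size bounds depends on the number of observations or on the size of the pool.

## 2 Problem Definition

An *episode* has $H$ steps. At step $t$ the policy chooses $a_t\in\mathcal A$ and receives an observation $o_t\in\mathcal O$. Both sets are finite and $|\mathcal A|\ge2$. We write $h_t=(a_1,o_1,\dots,a_t,o_t)$ for a history, $z=h_H$ for a complete episode, and $N$ for the number of histories. A *policy* is any map $\pi(a\mid h)$ from histories to action distributions.

A *test case* $c$ in the finite pool $\mathcal T$ consists of observation probabilities $p_c(o\mid h,a)$ and a payoff $u_c(z)\in[0,1]$. This covers opponents in games and partially observable decision processes. Let $P_c(h)$ and $\pi(h)$ be the products of the observation probabilities and of the action probabilities along $h$. Then $h$ occurs with probability $\pi(h)P_c(h)$. We write $\mathbb P_c^\pi$ and $\mathbb E_c^\pi$ for this law, and $V_c(\pi)=\mathbb E_c^\pi[u_c(z)]$ for the *test case result*.

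A *target distribution* $\sigma$ on $\mathcal T$ defines the true score $V_\sigma(\pi)=\sum_c\sigma_cV_c(\pi)$. We define $P_\sigma$ and $\mathbb P_\sigma^\pi$ by the same averaging. The pool may contain cases with zero target weight.

Fix any *default policy* $\pi^0$, such as a built-in autopilot. An *entry* $e=(c,S)$ pairs a test case with a *handover time* $S\in\{0,\dots,H\}$, where $h_t$ determines whether $S=t$. The candidate plays the first $S$ steps and $\pi^0$ plays the rest. Thus
$$V_e(\pi)=\mathbb E_c^\pi\big[v_c^0(h_S)\big],$$
where $v_c^0(h)$ is the expected payoff of $\pi^0$ from $h$ in case $c$.

A *test* $w$ is a distribution over entries. Its *size* is the size of its support, its score is $V_w=\sum_ew_eV_e$, and its *error* is
$$\operatorname{err}(w)=\max_\pi|V_w(\pi)-V_\sigma(\pi)|.$$
Let $\mathrm{OPT}(m)$ be the least error of a test of size at most $m$. Among any set of candidates, the winner of test $w$ has true score within $2\operatorname{err}(w)$ of the best.

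A test is *plain* if $S=H$ in every entry. These are the tests of Morrill et al., and $\operatorname{err}$ is the worst-case form of their sequential-move objective when every policy is a tuning policy. It therefore bounds the absolute score error under every $k$-of-$N$ robustness measure [Chen and Bowling, 2012] for this target. All of our lower bounds apply to plain tests.

## 3 Background

We use likelihood ratios to describe recognition and a no-regret procedure to compose tests.

### 3.1 Recognition

For $P_\sigma(h)>0$, let $L_c(h)=P_c(h)/P_\sigma(h)$. This ratio does not depend on the policy. Its logarithm is the *information density*, whose mean for $c\sim\sigma$ is the mutual information between the case and the history.

Fix a level $K\ge1$. Case $c$ is *recognized* at $h$ if $P_c(h)>KP_\sigma(h)$. Let $t_c\ge1$ be the first time this happens, with $t_c=\infty$ if it never does. Summing over the histories at which $c$ is first recognized gives, for every policy,
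$$\mathbb P_\sigma^\pi(t_c\le H)\le\frac1K\,\mathbb P_c^\pi(t_c\le H)\le\frac1K.\tag{1}$$

### 3.2 Regret

Our antagonist chooses a sign $s\in\{+1,-1\}$ and a policy, and plays against the mixture $P_\sigma$. Given accumulated gains $G(s,z)$, define *soft values* on histories with $P_\sigma(h)>0$ by $F(s,z)=G(s,z)$ and
$$F(s,h,a)=\sum_o\frac{P_\sigma(h,a,o)}{P_\sigma(h)}F(s,hao),\qquad F(s,h)=\ln\Big(\frac1{|\mathcal A|}\sum_ae^{F(s,h,a)}\Big).$$
The *soft best response* to $G$ picks $s$ with probability $q(s)\propto e^{F(s,\emptyset)}$ and then plays $\pi_s(a\mid h)\propto e^{F(s,h,a)}$. It acts uniformly where $P_\sigma(h)=0$. This is entropy-regularized planning [Ziebart et al., 2010], used as an online learner as in Zimin and Neu [2013].

## 4 GRIT

Call an entry $(c,S)$ *$K$-limited* if $S\le t_c$ on every episode, so that the candidate never acts after recognition. Define
$$\Phi(K)=\min\{\operatorname{err}(w):\text{ every entry of }w\text{ is }K\text{-limited}\}.$$
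There is no constraint on size, so this is a convex problem.

Fix a tolerance $\delta\in(0,1)$ and set
$$B=K\ln\frac{11}\delta,\qquad\Lambda=\frac{32}{\delta^2}\,\ln\frac{11}\delta\,\Big(H\ln|\mathcal A|+\ln\frac2\delta\Big).$$

We would like to express every entry's result as a bounded expectation under the target. Importance weighting does not achieve this, because the observation that triggers recognition can have an unbounded likelihood ratio. The next lemma replaces that observation by its conditional expectation.

**Lemma 4.1.** *Let $(c,S)$ be $K$-limited and let $v$ map histories to $[0,1]$. There is a function $X(z)\in[0,B]$, computable in $O(N)$ operations, such that for every policy $\pi$,*
$$0\le\mathbb E_c^\pi[v(h_S)]-\mathbb E_\sigma^\pi[X(z)]\le\delta/4.$$

Write $X_e$ for this function when $v=v_c^0$. Also let $\bar u(z)=\sum_c\sigma_cL_c(z)u_c(z)\in[0,1]$, so that $V_\sigma(\pi)=\mathbb E_\sigma^\pi[\bar u]$. On each round of Algorithm 1, the antagonist proposes policies that the current test overrates or underrates. The protagonist then adds the entry that best corrects their scores.

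> **Algorithm 1: GRIT**
>
> **Inputs:** $\langle\mathcal T,\sigma,\pi^0,K,\delta\rangle$
>
> 1. $M\gets\lceil\Lambda K\rceil$, $\ \eta\gets\delta/(8B)$, $\ G\gets0$
> 2. **for** $i=1,\dots,M$:
>    - $(q,\pi_+,\pi_-)\gets$ the soft best response to $G$
>    - $e_i\gets$ a $K$-limited entry minimizing $q(+)V_e(\pi_+)-q(-)V_e(\pi_-)$
>    - $G(s,z)\gets G(s,z)+\eta s\,(X_{e_i}(z)-\bar u(z))$ for all $s,z$
> 3. **return** the uniform distribution on $e_1,\dots,e_M$

### 4.1 Optimal Test Size

**Theorem 4.2.** *For every environment, pool, target and default policy, and every $K\ge1$:*

*(a) Every test of size at most $m$ has error at least $\Phi(K)-m/K$.*

*(b) GRIT returns a test of size at most $\lceil\Lambda K\rceil$ with error at most $\Phi(K)+\delta$, using $O(\Lambda K|\mathcal T|N)$ arithmetic operations.*

*In particular, with $K=m/\delta$, GRIT achieves error at most $\mathrm{OPT}(m)+2\delta$ with $\lceil\Lambda m/\delta\rceil$ entries. For $m\ge\Lambda$,*
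$$\Phi(m/\delta)-\delta\ \le\ \mathrm{OPT}(m)\ \le\ \Phi(m/\Lambda)+\delta.\tag{2}$$

**Proofs are in the appendix.** Inequality (2) identifies the logarithm of the optimal test size with the information that the candidate must be allowed to gather. The two agree up to an additive $O(\ln\Lambda)$, which is logarithmic in the horizon, while the information itself can grow linearly with it. Appendix C extends the theorem to several target distributions.

For fixed $\delta$, GRIT's overhead in size is $O(H\ln|\mathcal A|)$. Unless P = NP, no efficient algorithm improves this order.

**Theorem 4.3.** *There is a constant $\kappa>0$ such that the following holds for all fixed $H\ge3$ and $\mathcal A$ with $H\ln|\mathcal A|$ sufficiently large. Given an explicit environment and an integer $m$, it is NP-hard to distinguish between two cases:*

- *some plain test of size $m$ has zero error;*
- *every test of size at most $\kappa mH\ln|\mathcal A|$, with or without handovers, has error at least $1/4$.*

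### 4.2 Plain Tests

A designer may later change the payoff, for example by penalizing collisions in a race. The worst error of a plain test $w$, over all policies and all $[0,1]$-valued payoffs that depend only on the episode, is
$$\operatorname{dist}(w)=\max_\pi\ \mathrm{TV}\Big(\sum_cw_c\mathbb P_c^\pi,\ \mathbb P_\sigma^\pi\Big),$$
where TV is total variation distance. For this objective handovers are unnecessary.

**Corollary 4.4.** *If a plain test of size $m$ has $\operatorname{dist}\le\varepsilon$, then GRIT yields a plain test of size at most $\lceil\Lambda m/\delta\rceil$ with $\operatorname{dist}\le\varepsilon+2\delta$. Here $\Lambda$ is computed with horizon $H+1$.*

### 4.3 Random Tests

Now draw $c_1,\dots,c_m$ independently from $\sigma$ and let $\hat V(\pi)=\frac1m\sum_iV_{c_i}(\pi)$. This is also the objective of an agent trained on $m$ randomly generated levels.

Let $v_c^+(h)$ and $v_c^-(h)$ be the largest and smallest expected payoffs achievable from $h$ in case $c$. Define
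$$W_K^\pm(\pi)=\sum_c\sigma_c\,\mathbb E_c^\pi\big[v_c^\pm(h_{\min(t_c,H)})\big].$$
This is the score of an agent that follows $\pi$ until it has gathered $\ln K$ nats, is then told the case, and plays as well or as badly as possible.

**Theorem 4.5.** *(a) If $m\ge\Lambda K$, then with probability at least $1-\delta$, all policies simultaneously satisfy*
$$W_K^-(\pi)-\delta\le\hat V(\pi)\le W_K^+(\pi)+\delta.$$

*(b) If $m\le\delta K$, then every policy $\pi$ has modifications $\pi^+$ and $\pi^-$, depending on the test, such that $|V_\sigma(\pi^\pm)-V_\sigma(\pi)|\le\delta$ and*
$$\mathbb E\,\hat V(\pi^+)\ge W_K^+(\pi)-\delta,\qquad\mathbb E\,\hat V(\pi^-)\le W_K^-(\pi)+\delta.$$

Call $\Gamma(K)=\max_\pi\big(W_K^+(\pi)-V_\sigma(\pi)\big)$ the *value of recognition*. For $m\ge\Lambda$ the theorem gives
$$\Gamma(m/\delta)-2\delta\ \le\ \mathbb E\max_\pi\big(\hat V(\pi)-V_\sigma(\pi)\big)\ \le\ \Gamma(m/\Lambda)+2\delta.$$
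The generalization gap over all policies is thus the value of recognition, with no multiplicative loss in the gap.

## 5 Examples

We evaluate the theorems analytically in three domains. Implicit constants depend on the stage game but not on $H$ or $m$.

**Repeated play with partial monitoring.** A test case is a sequence of deals $x_1,\dots,x_H$ from a finite set $\mathcal X$, and the target draws the deals independently from one distribution. Each observation is a random signal that depends only on $(a_t,x_t)$. The payoff is the average of the rewards $r(a_t,x_t)\in[0,1]$.

Let $r_a=\mathbb E\,r(a,x)$, and let $r^*=\mathbb E\max_ar(a,x)$ be the clairvoyant reward. Let $I_a$ be the mutual information between the deal and the signal under action $a$. Assume that some $I_a$ is positive, and let $\rho=\min_{a:I_a>0}(r^*-r_a)/I_a$ be the lowest price of a nat.

**Proposition 5.1.** *For every $m\ge1$, the best score on a random $m$-case test satisfies*
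$$\mathbb E\max_\pi\hat V(\pi)=\max\Big\{\max_ar_a,\ \ r^*-\rho\,\frac{\ln m}H\Big\}\pm O(H^{-1/2}).$$

The best true score is $\max_ar_a$. The excess over it therefore falls linearly in $\ln m$ until it vanishes.

**Repeated play with observed deals.** Suppose further that deals are uniform, $|\mathcal X|\ge2$, and the signal is the deal. Let $\Delta=\max_ar_a-\min_ar_a$, and let $\pi^0$ mix a best and a worst action equally.

**Proposition 5.2.** *With $\delta=1/H$ and $m\ge\Lambda$,*
$$\mathrm{OPT}(m)=\frac\Delta2\Big(1-\frac{\log_{|\mathcal X|}m}H\Big)_+\pm O\Big(\frac{\log H}H\Big).$$

This domain also shows why Theorem 4.2(b) needs handovers. When the task is to predict fair coins, an immediate handover to a uniform guesser has zero error. Any plain $m$-case test has error at least $1/2-(\log_2m)/H$, because following the majority of the cases still consistent with the history makes at most $\log_2m$ mistakes.

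**A spelling game.** Let $\mathcal A=\{0,1\}^k$, and let the target be uniform on cases $(j,i)\in[n]\times[k(H-1)]$. The first observation is $j$ and the others are blank. The payoff is bit $i$ of $a_2\cdots a_H$, and $\pi^0$ writes zeros.

No case is ever recognized at level $K=n$, so $\Phi(n)=\Gamma(n)=0$. Now take any test that uses at most half of the cases. A policy that writes ones exactly in the untested positions has test score $0$ and true score at least $1/2$. The factor $H\ln|\mathcal A|$ in Theorems 4.2(b) and 4.5(a) is therefore necessary even with unlimited computation.

## 6 Related Work

The closest problem formulation is that of Morrill et al. [2023]. Benchmark compression for language models likewise selects items from past results [Bowyer et al., 2026], and Zhang et al. [2025] find that such methods degrade on models unlike the earlier ones. Our benchmark is the best test against all policies, which can be much larger than the best test against a given tuning set.

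Overfitting to a finite set of RL environments is well documented [Cobbe et al., 2019], and Bertran et al. [2020] attribute it to policies that identify the training instance. Existing upper bounds use the complexity of the policy class [Ng and Jordan, 2000], regularization [Tamar et al., 2022], or a low-dimensional family of tasks [Rimon et al., 2022]. Theorem 4.5 needs none of these and has a matching converse in each environment.

The closest mathematical precedent is channel resolvability [Wyner, 1975, Han and Verdú, 1993, Liu et al., 2017]. It asks how many inputs are needed to approximate a channel's output distribution, which is the objective of Section 4.2 without actions. The idea of truncating likelihood ratios comes from there. Goldfeld et al. [2016] treat adversarially varying memoryless channels. Our recognition rule is the sequential threshold decoder of Polyanskiy et al. [2011]. Related trade-offs between randomness and payoff appear in repeated games [Neyman and Okada, 2000, Gossner and Vieille, 2002, Cuff, 2009].

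Building a sparse strategy from best responses to a no-regret opponent follows Young [1995] and Freund and Schapire [1999]. The proof of Theorem 4.3 adapts the set cover reduction of Lund and Yannakakis [1994]. To our knowledge, the handover relaxation $\Phi$ and the resulting characterizations for arbitrary interactive environments with a given payoff are new.

## 7 Conclusion and Future Work

The size of a test that scores every policy accurately is determined by recognition, and a test of nearly that size can be composed without searching over tuples. Three limits remain. GRIT needs the test cases' probabilities, and its running time is polynomial in the explicit game tree, which can be exponential in $H$. For a single fixed payoff, its guarantee uses handovers. Finally, our upper bounds cover Markov policies, but our lower bounds use policies with memory. A matching characterization for memory-limited policies is an open problem.

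# Appendix

## A Glossary

**Entry.** A test case together with a rule for handing control to the default policy.

**Plain test.** A test in which the candidate always plays the whole episode.

**Recognition.** The first time a history is more than $K$ times as likely under a case as under the target.

**$K$-limited entry.** An entry that hands over no later than recognition.

## B Theory Background

Write $D=H\ln|\mathcal A|$ throughout the appendix. We rely on three standard results.

**Proposition B.1 (Maximal inequalities of Ville and Doob).** *A nonnegative supermartingale starting at $1$ ever exceeds $x$ with probability at most $1/x$. A martingale $(Z_t)_{t\le H}$ with $Z_0=0$ and increments bounded by $b$ in absolute value satisfies $\mathbb E\max_t|Z_t|\le2b\sqrt H$.*

**Proposition B.2 (Soft values).** *Let $\mathcal F(G)=\ln\big(\frac12\sum_se^{F(s,\emptyset)}\big)$, and let $(q,\pi_+,\pi_-)$ be the soft best response to $G$. Then $\mathcal F(0)=0$, and for all $s$, $\pi$ and $g$,*
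$$\mathbb E_\sigma^\pi[G(s,z)]\le\mathcal F(G)+D+\ln2,\tag{3}$$
$$\mathcal F(G+g)\le\mathcal F(G)+\ln\sum_sq(s)\,\mathbb E_\sigma^{\pi_s}\big[e^{g(s,z)}\big].\tag{4}$$

*Proof.* The logarithm of an average of $k$ exponentials is at least the largest exponent minus $\ln k$. Applying this at the root and at each of the $H$ steps gives (3).

For (4), let $d(s,h)$ be the change in $F(s,h)$ when $g$ is added to $G$. By the definition of $\pi_s$ and Jensen's inequality,
$$e^{d(s,h)}=\sum_a\pi_s(a\mid h)\,e^{\mathbb E_o[d(s,hao)]}\le\sum_a\pi_s(a\mid h)\,\mathbb E_o\big[e^{d(s,hao)}\big].$$
Backward induction gives $e^{d(s,\emptyset)}\le\mathbb E_\sigma^{\pi_s}[e^{g(s,z)}]$. Finally, $e^{\mathcal F(G+g)-\mathcal F(G)}=\sum_sq(s)e^{d(s,\emptyset)}$. ∎

**Proposition B.3 (Label cover; Arora et al. [1998], Raz [1998], Feige [1998]).** *There is a constant $C$ such that the following problem is NP-hard for every $\gamma\in(0,1/2)$. The input is a biregular bipartite graph, label sets of size at most $\gamma^{-C}$, and a map $\phi_{xy}$ from left labels to right labels for each edge $xy$. A labeling satisfies $xy$ if $\phi_{xy}$ maps the label of $x$ to the label of $y$. The task is to distinguish instances in which some labeling satisfies all edges from those in which none satisfies more than a $\gamma$ fraction.*

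We may assume that the graph is regular, with degree at least any given constant $k$. To arrange this, replace each vertex by $k$ times as many copies as there are vertices on the opposite side, and join all copies of adjacent vertices. Choosing a random copy of each vertex shows that the optimal fraction is unchanged.

## C Optimal Test Theory

**Proof of Lemma 4.1.** If $S=0$, take $X\equiv v(\emptyset)$. Otherwise, consider an episode and a step $t\le S$. Let $O_t$ be the set of observations $o$ for which the rule stops at $(h_{t-1},a_t,o)$. Define
$$\lambda_t=\sum_{o\in O_t}p_c(o\mid h_{t-1},a_t),\qquad y_t=\sum_{o\in O_t}p_c(o\mid h_{t-1},a_t)\,v(h_{t-1},a_t,o).$$
These depend only on $(h_{t-1},a_t)$, and $0\le y_t\le\lambda_t\le1$. Let $Q_t=\lambda_1+\dots+\lambda_t$ and $\ell=\ln(4/\delta)$. For $P_\sigma(z)>0$, set
$$X(z)=\sum_{t=1}^SL_c(h_{t-1})\,\mathbf 1[Q_{t-1}\le\ell]\,y_t.$$
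This function does not depend on the policy, and one forward pass over the tree computes it.

*Range.* For $t\le S$, case $c$ is not recognized at $h_{t-1}$, so $L_c(h_{t-1})\le K$. Also $\sum_t\mathbf 1[Q_{t-1}\le\ell]\lambda_t\le\ell+1$. Hence $X\le K(\ell+1)\le B$.

*Mean.* At an unrecognized history, $P_\sigma=0$ implies $P_c=0$. We may therefore change measure in each term:
$$\mathbb E_\sigma^\pi[X]=\sum_t\mathbb E_c^\pi\big[\mathbf 1[S\ge t]\,\mathbf 1[Q_{t-1}\le\ell]\,y_t\big]=\mathbb E_c^\pi\big[v(h_S)\,\mathbf 1[Q_{S-1}\le\ell]\big].$$
Thus the difference in the lemma lies between $0$ and $\mathbb P_c^\pi(Q_{S-1}>\ell)$.

*Truncation.* Under $\mathbb P_c^\pi$, the process $\mathbf 1[S>t]e^{Q_t}$ starts at $1$. It is a supermartingale because $(1-\lambda)e^\lambda\le1$. If $Q_{S-1}>\ell$, it exceeds $e^\ell$ at time $S-1$. By Proposition B.1, this has probability at most $e^{-\ell}=\delta/4$. ∎

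**Proof of Theorem 4.2(a).** Let $w$ have entries $(c_i,S_i)$ for $i\le m$, and put $T=\min(H,t_{c_1},\dots,t_{c_m})$. Let $w'$ give the same weights to the entries $(c_i,\min(S_i,T))$, which are $K$-limited.

For a policy $\pi$, let $\pi'$ follow $\pi$ for $T$ steps and $\pi^0$ afterwards. This is a valid policy because $T$ is determined by the history. Running $\pi'$ on $w$ is the same as running $\pi$ on $w'$, so $V_{w'}(\pi)=V_w(\pi')$.

The two policies act identically unless some $c_i$ is recognized. By (1) and a union bound, $|V_\sigma(\pi')-V_\sigma(\pi)|\le m/K$. Therefore
$$|V_{w'}(\pi)-V_\sigma(\pi)|\le|V_w(\pi')-V_\sigma(\pi')|+m/K\le\operatorname{err}(w)+m/K.$$
Maximizing over $\pi$ gives $\Phi(K)\le\operatorname{err}(w')\le\operatorname{err}(w)+m/K$. ∎

**Proof of Theorem 4.2(b).** Consider round $i$. Let $g_i(s,z)=s(X_{e_i}(z)-\bar u(z))$, and let $\mathbb E_i$ denote expectation over $s\sim q$ and $z\sim\mathbb P_\sigma^{\pi_s}$.

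If $e$ is drawn from a test attaining $\Phi(K)$, then the mean of
$$\sum_sq(s)\,s\,\big(V_e(\pi_s)-V_\sigma(\pi_s)\big)$$
is at most $\Phi(K)$. The entry $e_i$ minimizes this expression, so Lemma 4.1 gives $\mathbb E_i[g_i]\le\Phi(K)+\delta/4$.

Since $X_{e_i}\in[0,B]$ has mean at most $1$ under every policy,
$$\mathbb E_i[g_i^2]\le\mathbb E_i[X_{e_i}^2]+\mathbb E_i[\bar u^2]\le B+1\le2B.$$
We also have $|\eta g_i|\le1$, and $e^x\le1+x+x^2$ for $|x|\le1$. By (4), the round increases $\mathcal F(G)$ by at most
$$\eta\big(\Phi(K)+\delta/4\big)+2\eta^2B=\eta\big(\Phi(K)+\delta/2\big).$$
Sum over the rounds and apply (3). For every $s$ and $\pi$,
$$\frac1M\sum_{i=1}^M\mathbb E_\sigma^\pi[g_i(s,z)]\le\Phi(K)+\frac\delta2+\frac{D+\ln2}{\eta M}\le\Phi(K)+\frac{3\delta}4,$$
because $M\ge32B(D+\ln2)/\delta^2$. Replacing each $\mathbb E_\sigma^\pi[X_{e_i}]$ by $V_{e_i}(\pi)$ changes the left side by at most $\delta/4$. This proves the error bound.

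It remains to find $e_i$ efficiently. For each case $c$, let
$$j_c(h)=\big(q(+)\pi_+(h)-q(-)\pi_-(h)\big)P_c(h)\,v_c^0(h).$$
The objective of an entry $(c,S)$ is the sum of $j_c$ over the histories where $S$ stops. Put $J_c(h)=j_c(h)$ if $h$ is complete or $c$ is recognized at $h$. Otherwise put $J_c(h)=\min\{j_c(h),\sum_{a,o}J_c(hao)\}$. Then $J_c(\emptyset)$ is the minimum over $K$-limited rules. Each round thus takes $O(|\mathcal T|N)$ operations.

The remaining claims of the theorem follow by taking $K=m/\delta$ and $K=m/\Lambda$. ∎

**Several targets.** Suppose the error is also maximized over targets $\sigma^1,\dots,\sigma^n$. Define recognition relative to their average $\sigma$, and take $K\ge n$. Since $P_{\sigma^j}\le nP_\sigma$, part (a) holds with $nm/K$ in place of $m/K$. In part (b), let the antagonist choose $(s,j)$ at the root, and use $\bar u_j=\sum_c\sigma_c^jL_cu_c$. This function lies in $[0,B]$ and has mean at most $1$, so the same proof applies with $D+\ln n$ in place of $D$.

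**Proof of Corollary 4.4.** Append a step with a blank observation, and call one action *declare*. Pay $1$ if the policy declares at this step and $0$ otherwise. Let $\pi^0$ never declare.

A policy may declare on any set of episodes. For a plain test in this game, therefore,
$$\operatorname{err}(w)=\operatorname{dist}(w)=\max_\pi\big(V_\sigma(\pi)-V_w(\pi)\big).$$
By Theorem 4.2, GRIT returns a test with error at most $\varepsilon+2\delta$. A handover before the last step yields payoff $0$, so removing the handovers cannot lower any score. The resulting plain test has $V_\sigma(\pi)-V_w(\pi)\le\varepsilon+2\delta$ for all $\pi$. ∎

**Proof of Theorem 4.3.** For an integer $b\ge1$, apply Proposition B.3 with $\gamma=1/(1024b^2)$. Take the graph to be regular with $m$ vertices and degree $d\ge16b$. Let $\Sigma$ be the set of right labels.

Choose a family $\mathcal U$ of functions $\Sigma\to\{0,1\}$ that realizes every pattern on every set of at most $32b$ labels. There are at most $(2|\Sigma|)^{32b}$ nonempty patterns, and a random function realizes each with probability at least $2^{-32b}$. By a union bound, such a family exists with $|\mathcal U|\le2^{C'b}$ for an absolute constant $C'$.

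Set $b=\lfloor(H-2)\log_2|\mathcal A|/C'\rfloor$. When $H\ln|\mathcal A|$ is large enough, $b\ge\max(1,\kappa H\ln|\mathcal A|)$ for an absolute $\kappa>0$. Fix a map from $\mathcal A^{H-2}$ onto $\mathcal U$.

*The game.* The first observation is an edge $xy$. The next $H-2$ actions name a function $f\in\mathcal U$, and the observation after the last of them is a reply bit. All other observations are blank. At step $H$ the policy earns $1$ if it declares, and $\pi^0$ never declares. There are three kinds of test case:

- A left vertex $x$ with label $\alpha$ shows a uniformly random incident edge $xy$ and replies $f(\phi_{xy}(\alpha))$.
- A right vertex $y$ with label $\beta$ shows a uniformly random incident edge and replies $1-f(\beta)$.
- An *edge case* consists of an edge and a bit. It always shows that edge and replies with that bit.

The target is uniform on the edge cases, so it shows a uniform edge and replies with a fair bit. Since $H$ and $\mathcal A$ are fixed, the game has polynomial size.

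*Completeness.* Given a satisfying labeling, weight its $m$ vertex cases equally. The edge shown is uniform, and each endpoint is equally likely to have shown it. The two endpoints give opposite replies for every $f$. Every policy therefore has the same episode law as under the target, and the error is zero.

*Soundness.* Suppose no labeling satisfies more than a $\gamma$ fraction of the edges, and take a test of size at most $bm$. Its cases assign a list of labels to each vertex. Discard three sets of edges.

1. Edges touching a vertex with more than $16b$ labels. At most $m/16$ vertices have this property, so these are at most $1/8$ of the edges.
2. Edges with an edge case in the test. Their fraction is at most $bm/(md/2)\le1/8$.
3. Remaining edges whose two lists contain a satisfying pair. A random choice from each list satisfies such an edge with probability at least $1/(16b)^2$. Their fraction is therefore at most $256b^2\gamma=1/4$.

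At least half of the edges survive. For each surviving edge $xy$, the image of the list of $x$ under $\phi_{xy}$ is disjoint from the list of $y$. Some $f\in\mathcal U$ is $0$ on the former and $1$ on the latter, so every tested case that shows $xy$ replies $0$ to it.

Consider the policy that names this $f$ on surviving edges and declares exactly when the edge survives and the reply is $1$. Its test score is $0$, whether or not a handover occurs. Its true score is at least $1/4$. ∎

## D Random Test Theory

**Proof of Theorem 4.5(a).** For each case $c$, apply Lemma 4.1 with $S=\min(t_c,H)$ and $v=v_c^+$, and call the resulting function $X_c$. No continuation does better than $v_c^+$, so
$$V_c(\pi)\le\mathbb E_c^\pi[v_c^+(h_S)]\le\mathbb E_\sigma^\pi[X_c]+\delta/4.\tag{5}$$
Let $\bar X=\sum_c\sigma_cX_c$ and $\hat X=\frac1m\sum_iX_{c_i}$. The lemma also gives $\mathbb E_\sigma^\pi[\bar X]\le W_K^+(\pi)\le1$.

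Put $\theta=\delta/4$ and
$$Y(z)=\frac{\theta m}B\big(\hat X(z)-(1+\theta)\bar X(z)\big).$$
For fixed $z$, convexity and $e^\theta-1\le\theta+\theta^2$ give
$$\mathbb E_{c\sim\sigma}\big[e^{\theta X_c(z)/B}\big]\le\exp\big((\theta+\theta^2)\bar X(z)/B\big).$$
Hence $e^{Y(z)}$ has mean at most $1$ over the draw of the test. Let $\pi^u$ be the uniform policy. By Markov's inequality, with probability at least $1-\delta/2$ the test satisfies $\mathbb E_\sigma^{\pi^u}[e^Y]\le2/\delta$.

Every policy satisfies $\mathbb P_\sigma^\pi(z)\le e^D\,\mathbb P_\sigma^{\pi^u}(z)$. On the event above, Jensen's inequality therefore gives, for all $\pi$ at once,
$$\mathbb E_\sigma^\pi[Y]\le\ln\mathbb E_\sigma^\pi[e^Y]\le D+\ln(2/\delta).$$
Since $m\ge\Lambda K$, it follows that
$$\mathbb E_\sigma^\pi[\hat X]\le W_K^+(\pi)+\theta+\frac{B(D+\ln(2/\delta))}{\theta m}\le W_K^+(\pi)+\frac\delta4+\frac\delta8.$$
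Together with (5), this proves the upper bound. Applying it to the payoffs $1-u_c$ gives the lower bound, and a union bound combines the two. ∎

**Proof of Theorem 4.5(b).** Let $\pi^+$ follow $\pi$ until some sampled case is recognized, and then play optimally for that case, breaking ties arbitrarily. By (1), under the target it switches with probability at most $m/K\le\delta$. Thus $|V_\sigma(\pi^+)-V_\sigma(\pi)|\le\delta$.

Fix $i$, and let $\pi_i$ be the policy that switches only upon recognizing $c_i$. By definition, $\mathbb E\,V_{c_i}(\pi_i)=W_K^+(\pi)$. Couple $\pi^+$ and $\pi_i$, up to their switching times, with a complete run of $\pi$ in case $c_i$. They act identically unless some $c_j$ with $j\ne i$ is recognized during that run.

Averaged over $c_i$, the run has law $\mathbb P_\sigma^\pi$ and is independent of the other sampled cases. By (1), the exceptional event has probability at most $(m-1)/K\le\delta$. Hence $\mathbb E\,V_{c_i}(\pi^+)\ge W_K^+(\pi)-\delta$, and we average over $i$. Using worst continuations instead gives $\pi^-$. ∎

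## E Example Details

**Proof of Proposition 5.1.** We first show that, uniformly in $K\ge1$,
$$\max_\pi W_K^+(\pi)=\max\Big\{\max_ar_a,\ r^*-\rho\,\frac{\ln K}H\Big\}\pm O(H^{-1/2}).\tag{6}$$
Draw $c\sim\sigma$, run $\pi$, and let $S=\min(t_c,H)$. The event $\{t\le S\}$ depends only on the first $t-1$ rounds, and $x_t$ is independent of those rounds and of $a_t$. Therefore
$$W_K^+(\pi)=r^*-\frac{\mathbb E[R]}H,\qquad R=\sum_{t\le S}(r^*-r_{a_t}).$$
The process $Z_t=\ln L_c(h_t)-\sum_{j\le t}I_{a_j}$ is a martingale with almost surely bounded increments.

If $S=H$, then $R\ge H(r^*-\max_ar_a)$. If $S<H$, then $\ln L_c(h_S)>\ln K$. Since $r^*-r_a\ge\rho I_a$ for every $a$, in this case $R\ge\rho(\ln K-\max_t|Z_t|)$. Proposition B.1 now gives the upper bound in (6).

For the lower bound, always playing a maximizer of $r_a$ gives $R\le H(r^*-\max_ar_a)$. Always playing an action $a$ that attains $\rho$ gives, by optional stopping,
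$$\mathbb E[R]=\rho I_a\mathbb E[S]=\rho\,\mathbb E[\ln L_c(h_S)]\le\rho\ln K+O(1).$$
This proves (6).

Take $\delta=H^{-1/2}$, so that $\ln\Lambda=O(\log H)$. Theorem 4.5(b) with $K=m/\delta$ gives the lower bound in the proposition. If $m\ge\Lambda$, Theorem 4.5(a) with $K=m/\Lambda$ gives the upper bound. If $m<\Lambda$, the upper bound follows from $\mathbb E\max_\pi\hat V(\pi)\le r^*$ and $\ln m=O(\log H)$. ∎

**Proof of Proposition 5.2.** On histories that are possible under $c$, we have $L_c(h_t)=|\mathcal X|^t$. A $K$-limited entry therefore hands over by time $t=\min(H,\lfloor\log_{|\mathcal X|}K\rfloor+1)$.

Take two policies that agree for $t$ steps, after which one plays a best action and the other a worst action. They receive the same score from every $K$-limited test, while their true scores differ by $\Delta(1-t/H)$. Hence $\Phi(K)\ge\frac\Delta2(1-t/H)$.

The test that weights cases by $\sigma$ and hands over at $\min(t_c,H)$ attains this bound. It scores the first $t$ rounds exactly and assigns the midpoint reward to the remaining rounds. Thus $\Phi(K)=\frac\Delta2(1-t/H)$. Substituting into (2), with $\delta=1/H$ and $\ln\Lambda=O(\log H)$, completes the proof. ∎
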